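\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{rema}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ct}{\mathbf{t}}
\newcommand{\cs}{\mathbf{s}}
\newcommand{\Conf}{\mathrm{Conf}_3}

\title{THE NUMBER OF ENVIRONMENTS NEEDED FOR UNIVERSALITY OF QUADRATIC MINIMAX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ regression environments and the set of coefficient vectors that minimize a fixed maximum of affine combinations of their square risks. We ask which sets can arise in this way when the number of covariates is unrestricted. We prove that every compact real algebraic set of dimension $d$ arises with $k=\lfloor 3d/2\rfloor+3$ Gaussian environments, up to a homeomorphism that is piecewise rational in both directions. The degree of the set and the number of its equations play no role. For every $d$ this number is optimal, whatever weights are used. In particular, every closed smooth $d$-manifold is diffeomorphic to an intersection of $\lfloor 3d/2\rfloor+3$ ellipsoids. The factor $3/2$ cannot be lowered for nonsingular algebraic sets either. We apply the result to risk-invariant prediction in structural equation models.
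\end{abstract}

\section{Introduction}
When data come from several environments, it is common to choose the predictor whose worst performance is best. For linear predictors this principle underlies maximin effects \citep{MB} and anchor regression \citep{RMBP}. If some risks enter with negative weights, the criterion rewards predictors whose risk is stable across environments \citep{Krueger,Wang}. Convexity is then lost, and there may be many minimizers. For this reason \citet{KW} take the entire solution set as the object to be estimated. Their theory treats it as a finite set, and leaves open what kind of set it can be in general.

Solution sets are described by quadratic equations and inequalities, and it is known that quadratic equations are very expressive when there are many of them. Every projective variety is an intersection of quadrics after a change of embedding \citep{Mumford}, and intersections of real quadrics can have arbitrary torsion in their homology \citep{BM}. In these results the number of quadrics grows with the complexity of the set. In our problem that number is the number of environments, which is usually small.

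For few quadrics the known results are mostly restrictions. Generic intersections of two diagonal quadrics with a sphere have a short list of topological types \citep{LdM}. The Betti numbers of an intersection of $k$ quadrics in $p$ variables are at most $p^{O(k)}$ \citep{Barvinok}, and the largest possible sum has order $p^{k-1}$ \citep{Lerario}. The work closest to ours is that of \citet{DIK}. They showed that three quadrics can cut out on the order of $p^2$ connected components, whereas the number is bounded for two. We show that such a transition takes place in every dimension $d$, that beyond it all compact algebraic sets of that dimension appear, and we locate it exactly. We know of no earlier bound that depends only on $d$, even for curves.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} states the main theorem and its counterpart for nonsingular sets. Section~\ref{sec:sem} draws a consequence for structural equation models, and section~\ref{sec:proof} contains the proofs of the two theorems.

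\section{The problem}\label{sec:problem}
We use the setting of \citet{KW}. An environment is a square integrable pair $(X_u,Y_u)$ with values in $\R^p\times\R$. Its risk at a row vector $\beta\in\R^p$ is $R_u(\beta)=\E[(Y_u-\beta X_u)^2]$. A \emph{criterion} on $k$ environments is a function
$$\phi(r)=\bigvee_{i=1}^m\Big(\kappa_i+\sum_{u=1}^kw_i(u)r_u\Big),\qquad r\in\R^k.$$
Here $\kappa_i\ge0$, each vector $w_i$ is non-zero and either non-negative or non-positive, and at least one $w_i$ is non-negative. Denote
\begin{itemize}
\item $R=(R_1,\dots,R_k):\R^p\to\R^k$,
\item $q=(q_1,\dots,q_k)$, where $q_u(\beta)=\E[(\beta X_u)^2]$ is the quadratic part of $R_u$,
\item $\B=\arg\min_{\beta\in\R^p}\phi(R(\beta))$, the solution set,
\item $\Gamma=\{r\in\R^k:\phi(r)\le\inf_\beta\phi(R(\beta))\}$.
\end{itemize}
Thus $\Gamma$ is convex and $\B=R^{-1}(\Gamma)$. We keep the criterion fixed, let $p$ and the distributions vary, and ask which sets $\B$ occur.

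One criterion will be enough for all our constructions, namely the \emph{balanced criterion}
\begin{align}\label{balanced}
\phi(r)=r_1\vee\dots\vee r_k\vee\Big(2-\frac1k\sum_{u=1}^kr_u\Big).
\end{align}
It satisfies $\phi\ge1$, with equality only at $(1,\dots,1)$. Hence
\begin{align}\label{ell}
\B=\{\beta:R_1(\beta)=\dots=R_k(\beta)=1\}
\end{align}
whenever the right hand side is non-empty.

Let $Q$ be a polynomial of degree two with positive definite quadratic part. For small $\delta>0$ the function $1+\delta Q$ is strictly positive, so it is the risk of a centered nondegenerate Gaussian environment. Every non-empty intersection of $k$ ellipsoids, by which we mean the hypersurfaces, is therefore of the form \eqref{ell}.

\begin{rema}
If $p>k$ and the ellipsoids meet transversally, then \eqref{ell} is a manifold of dimension $p-k$, and this persists when the covariances are perturbed. So the generic finiteness asserted in Theorem 1 of \citet{KW} needs a further hypothesis when negative weights are present. We do not use that theorem.
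\end{rema}

\section{Universality of the solution set}\label{sec:main}
\subsection{The threshold}
We first say when two sets count as the same.
\begin{defin}
A map from a semialgebraic set to $\R^n$ is \emph{regular} if its coordinates are rational functions whose denominators do not vanish on the set. It is \emph{piecewise rational} if it is regular on each member of a finite semialgebraic partition. Two sets are \emph{equivalent} if there is a homeomorphism between them that is piecewise rational in both directions. They are \emph{isomorphic} if it can be chosen regular in both directions.
\end{defin}

\begin{defin}
A criterion \emph{realizes} a set $V$ if, for some $p$ and some environments, $\B$ is equivalent to $V$. It is \emph{$d$-universal} if it realizes every non-empty compact real algebraic set of dimension at most $d$, in every ambient space.
\end{defin}

\begin{thm}\label{main}
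Let $d\ge0$. A $d$-universal criterion on $k$ environments exists if and only if
$$k\ge\lfloor 3d/2\rfloor+3.$$
For such $k$ the balanced criterion \eqref{balanced} is $d$-universal. The environments can be taken centered, nondegenerate and Gaussian, with $\B$ of the form \eqref{ell}. If $V$ is nonsingular, $\B$ can be taken isomorphic to $V$.
\end{thm}

The threshold is thus three environments for finite sets, four for curves, six for surfaces and seven in dimension three. By the Nash--Tognoli theorem, every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set \citep[Chapter 14]{BCR}. We obtain the following geometric statement.

\begin{cor}
The least $k$ such that every non-empty compact real algebraic set of dimension at most $d$ is equivalent to an intersection of $k$ ellipsoids is $\lfloor 3d/2\rfloor+3$. Every closed smooth $d$-manifold is diffeomorphic to an intersection of this many ellipsoids.
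\end{cor}

We indicate where the number comes from. With $h+2$ environments we can describe a set that lies over $\R^h$ and whose fibres are sections of a sphere by affine subspaces. Such a fibre can consist of two points, but once it has three it contains a circle. A generic map from a $d$-dimensional set to $\R^h$ has no triple points when $2h>3d$, and this leads to the upper bound. For the lower bound we show that triple points obstruct every construction. With fewer environments and many covariates, a solution set with sufficiently rich topology must contain an arc of a line or a conic.

\subsection{Nonsingular solution sets}
The sets that force the lower bound in Theorem~\ref{main} are singular when $d\ge1$. In infinitely many dimensions, excluding singularities saves at most two environments.

\begin{thm}\label{smooth}
Let $d=2\cdot3^a$ with $a\ge0$ an integer. If a criterion on $k$ environments realizes every nonsingular compact real algebraic set of dimension $d$, then $k\ge3d/2+1$.
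\end{thm}

\begin{rema}
We do not determine the exact threshold for nonsingular sets. Both lower bounds use the rationality in the definition of equivalence, and we do not claim them for arbitrary homeomorphisms. In the upper bound $p$ depends on $V$, and the covariance matrices are specially chosen rather than generic.
\end{rema}

\section{An application to structural equation models}\label{sec:sem}
Consider environments generated by one linear system under $k$ shifts,
\begin{align}\label{sem}
\begin{bmatrix}Y_u\\X_u\end{bmatrix}=B\begin{bmatrix}Y_u\\X_u\end{bmatrix}+\epsilon+A_u,\qquad u=1,\dots,k,
\end{align}
where $I-B$ is invertible and the shifts $A_u\in\R^{p+1}$ are independent of the noise $\epsilon$. The shifts may act on the response. Methods based on risk invariance \citep{Krueger,Wang} look for a predictor that has the same risk in all environments, and the smallest such risk. Their target is
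$$\mathcal I=\arg\min\{R_1(\beta):R_1(\beta)=\dots=R_k(\beta)\}.$$
The next result shows how far this target can be from identified when nothing is assumed about the shifts.

\begin{prop}
Every non-empty compact real algebraic set of dimension at most $d$ is equivalent to the set $\mathcal I$ of some model \eqref{sem} if and only if $k\ge\lfloor3d/2\rfloor+3$. The noise and the shifts can be taken Gaussian.
\end{prop}
\begin{proof}
The environments in Theorem~\ref{main} are supplied by Lemma~\ref{gadget} below. They have the extra property that equal risks are at least $1$, so $\mathcal I=\B$. Let $\Sigma_u$ be the covariance matrix of $(Y_u,X_u)$ and take any $B$ with $I-B$ invertible. For small $\delta>0$ these environments are generated by $\epsilon\sim N(0,\delta I)$ and $A_u\sim N(0,(I-B)\Sigma_u(I-B)^T-\delta I)$.

Conversely, let $c$ be the common risk on a non-empty compact $\mathcal I$. If $c=0$, then $\mathcal I$ is an affine subspace, hence a point. If $c>0$, dividing all variables by $\sqrt c$ puts $\mathcal I$ in the form \eqref{ell}. So the disconnected sets used to prove the lower bound in Theorem~\ref{main} do not occur for smaller $k$.
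\end{proof}

\section{Proof of Theorems \ref{main} and \ref{smooth}}\label{sec:proof}
We need eight lemmas. The first four give the construction and the last four give the obstruction. We begin by showing that equations which are nonlinear in only $h$ variables, together with one sphere, cost $h+2$ environments, regardless of their number and degree.

\begin{lemma}\label{gadget}
Let $1\le h\le n$ and $C>0$. For $\rho\in\R^n$ write $z=(\rho_1,\dots,\rho_h)$ and $\rho_0=1$. Let $W\subset\R^n$ be a non-empty set defined by $\Vert\rho\Vert^2=C$ and by a family of equations
\begin{align}\label{lin}
\sum_{j=0}^na_j(z)\rho_j=0,\qquad a_j\in\R[z].
\end{align}
Then there are $h+2$ centered nondegenerate Gaussian environments for which the set \eqref{ell} is isomorphic to $W$. Moreover, whenever all their risks are equal, the common value is at least $1$.
\end{lemma}
\begin{proof}
Finitely many of the equations \eqref{lin} define $W$. Let $D\ge1$ bound the degrees of their coefficients. Put $\chi_l=(1+\ii z_l)/(1-\ii z_l)$, which has modulus one, and let $\gamma$ range over $\{0,\dots,D\}^h$. The polynomials $(1+\ii x)^g(1-\ii x)^{D-g}$, $0\le g\le D$, span all polynomials in $x$ of degree at most $D$. So for each coefficient $a$ there is a complex linear form $\ell_a$ with
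$$\ell_a\big((\chi^\gamma)_\gamma\big)=a(z)\prod_{l=1}^h(1-\ii z_l)^{-D}.$$

Let $E$ be the real Euclidean space of complex arrays $\xi=(\xi_{j,\gamma})$, $0\le j\le n$, in which the entries $\xi_{j,0}$ are real. On $E$ put $z_l=\xi_{l,0}$, and let $\sigma=(D+1)^h(1+C)$. Consider the equation $\Vert\xi\Vert^2=\sigma$ together with
\begin{align}\label{chain}
\xi_{0,0}=1,\qquad(1-\ii z_l)\xi_{j,\gamma+1_l}=(1+\ii z_l)\xi_{j,\gamma},\qquad\sum_{j=0}^n\ell_{a_j}(\xi_{j,\cdot})=0.
\end{align}
Here $1_l$ is the $l$th unit vector, the middle equation is imposed whenever $\gamma_l<D$, and the last is imposed for each equation \eqref{lin}. The solutions are exactly the arrays $\xi_{j,\gamma}=\rho_j\chi^\gamma$ with $\rho\in W$. They form a set isomorphic to $W$.

Introduce new variables $\eta_1,\dots,\eta_h\in E$, and replace each entry of $z_l\xi$ in \eqref{chain} by the corresponding entry of $\eta_l$. The equations become affine. They define an affine subspace of $E^{h+1}$, which we identify with $\R^p$. Put
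$$Q_0=\Vert\xi\Vert^2-\sigma,\qquad Q_l=\langle\xi,\eta_l\rangle-\sigma z_l\quad(1\le l\le h),\qquad Q=\sum_{l=1}^h\Vert\eta_l\Vert^2-\sigma\Vert z\Vert^2.$$
Expanding the squares gives
\begin{align}\label{CS}
\sum_{l=1}^h\Vert\eta_l-z_l\xi\Vert^2=Q-2\sum_{l=1}^hz_lQ_l+\Vert z\Vert^2Q_0.
\end{align}
Since $\Vert z\Vert\le\Vert\xi\Vert$, the polynomial $Q_*=Q+(\sigma+1)Q_0$ has positive definite quadratic part. Choosing first $\delta'>0$ and then $\delta>0$ small, we find that
$$R_{l+1}=1+\delta(Q_*+\delta'Q_l)\quad(0\le l\le h),\qquad R_{h+2}=1+\delta Q_*$$
are risks of nondegenerate Gaussian environments on $\R^p$. They are all equal exactly when $Q_0=\dots=Q_h=0$. By \eqref{CS} their common value is then $1+\delta\sum_l\Vert\eta_l-z_l\xi\Vert^2$. This equals $1$ exactly when $\eta_l=z_l\xi$ for all $l$, which returns us to \eqref{chain}.
\end{proof}

The sphere will come from the following theorem of \citet{Schm}. A real point of a real algebra is a homomorphism to $\R$.

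\begin{lemma}\label{schm}
If the real points of a finitely generated commutative real algebra form a compact set, then every element that is strictly positive at these points is a sum of squares in the algebra.
\end{lemma}

For a real algebraic set $V\subset\R^n$, let $S=\R[V]$ be its ring of polynomial functions and $V_\CC\subset\CC^n$ its Zariski closure. Given a real linear map $z:V_\CC\to\CC^h$, an $\R[z]$-subalgebra $S'\subset S$ and a point $c\in\CC^h$, we write $S'_c=S'\otimes_{\R[z]}\CC$, where $\R[z]$ acts on $\CC$ by evaluation at $c$.

\begin{lemma}\label{proj}
Let $\dim V\le d$ and $2h>3d$. After replacing $V$ by an isomorphic set, there are a real linear map $z:V_\CC\to\CC^h$ that is a finite morphism, a conjugation invariant algebraic set $N\subset\CC^h$, and an $\R[z]$-subalgebra $S'\subset S$, such that the following hold.
\begin{itemize}
\item[(a)] If $c\in N$, then $z^{-1}(c)$ is a single point.
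\item[(b)] If $c\notin N$, then $z^{-1}(c)$ has at most two points. Either evaluation identifies $S'_c$ with the algebra of functions on $z^{-1}(c)$, or $z^{-1}(c)$ is a single point and $S'_c\cong\CC[\varepsilon]/(\varepsilon^2)$.
\end{itemize}
If $V$ is nonsingular, we can take $N=\emptyset$ and $S'=S$.
\end{lemma}
\begin{proof}
If $V$ is nonsingular, first replace it by the graph of $1/g$, where $g$ is the sum of the squares of real generators of the ideal of the singular locus of $V_\CC$. Then $V_\CC$ is smooth. In all cases, embed the ambient space by the monomials of degrees one and two. Every subscheme of length three of the old ambient space then spans a plane.

The linear maps to $\CC^h$ that are constant on a given plane have codimension $2h>3d$. Hence a generic real linear map $z$ is constant on no member of a given algebraic family of planes of dimension at most $3d$. It is also finite on $V_\CC$, by Noether normalization.

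If $V_\CC$ is smooth, its subschemes of length three form a family of dimension at most $3d$. So every scheme-theoretic fibre of a generic $z$ has length at most two. This proves the nonsingular case.

In general, let $T$ be the part over the diagonal of the closure of
$$\{(x,y,[x-y]):x,y\in V_\CC,\ x\ne y\}.$$
Thus $T$ consists of points $x$ with a limiting secant direction $[v]$, and $\dim T\le2d-1$. Let $N$ be the set of values $z(x)$ for which there is $(x,[v])\in T$ with $z(v)=0$. It is closed, since $z$ is finite and directions form a projective space. Consider the planes spanned by three distinct points of $V_\CC$, or by an element of $T$ and a further point. A generic $z$ is constant on none of them. So all fibres have at most two points, and (a) holds. By the definition of $N$, the map $z$ is locally injective in the Euclidean topology over the complement $U$ of $N$.

We now replace $S$ by the functions that, locally over $U$, are functions of $z$ on each branch. We regard $U$ as a real scheme and use two standard facts \citep[Chapter I]{Milne}. First, over a suitable \'etale neighbourhood $U'$ of a complex point $c$, a finite morphism splits into open and closed pieces, each containing exactly one point of the fibre. Second, coherent sheaves descend along \'etale covers.

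The set of points of $U'$ over which one piece has two points is constructible. By local injectivity and properness, $c$ is not in its Euclidean closure, hence not in its Zariski closure. After shrinking $U'$, every piece therefore maps injectively to $U'$. The $\mathcal O_{U'}$-algebra generated by the idempotents of the pieces is $\prod_j\mathcal O_{U'}/J_j$, where $J_j$ is the ideal of the image of the $j$th piece. At each point of $U'$ its fibre is the algebra of functions on the fibre of $z$.

The non-zero germs of these idempotents at a point are the indicators of the individual points of the fibre. The subalgebras thus agree on overlaps, and they descend to a coherent subalgebra over $U$. Let $S'$ consist of the elements of $S$ whose restrictions over $U$ belong to it. Kernels commute with localization, so $S'$ induces this subalgebra over $U$. This gives (b).
\end{proof}

\begin{lemma}\label{model}
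Let $V$ be a non-empty compact real algebraic set with $\dim V\le d$, and let $2h>3d$. Then $V$ is equivalent to a set $W$ of the form in Lemma~\ref{gadget}. If $V$ is nonsingular, it is isomorphic to such a set.
\end{lemma}
\begin{proof}
Take $z,N,S'$ from Lemma~\ref{proj}. Let $\Delta\in\R[z]$ be the sum of the squares of real generators of the ideal of $N$, with $\Delta=1$ if $N$ is empty. Its real zeros are the real points of $N$.

The algebras $S'$ and $S''=\R[z]\cdot1+\Delta^2S'$ are finite over $\R[z]$, and $S$ is finite over each. A real point of either is therefore evaluation at some $x\in V_\CC$ for which $c=z(x)$ is real. The conjugate $\bar x$ gives the same evaluation. If $\Delta(c)=0$, the fibre is one point. If $\Delta(c)\neq0$, the algebra separates the points of the fibre. In both cases $x=\bar x\in V$, so Lemma~\ref{schm} applies to $S'$ and to $S''$.

Choose generators $b_j$ of the $\R[z]$-module $S'$. By Lemma~\ref{schm}, after adding further elements and rescaling, we may assume $\sum_jb_j^2=1$. By the same lemma in $S''$, for large $C$ we have
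$$C-\sum_{l=1}^hz_l^2-\Delta^2=\sum_ig_i^2,\qquad g_i=a_{i0}(z)+\Delta^2\sum_ja_{ij}(z)b_j.$$
The squares of the coordinates of the polynomial map $\Phi=(z,\Delta b,g)$ then sum to $C$ in $S'$. Let $W$ be the set of real $(c,v,w)$ with $\Vert c\Vert^2+\Vert v\Vert^2+\Vert w\Vert^2=C$ that satisfy
\begin{align}
&w_i=a_{i0}(c)+\Delta(c)\sum_ja_{ij}(c)v_j,\label{W1}\\
&\Delta(c)a_0(c)+\sum_ja_j(c)v_j=0\quad\text{whenever }a_0(z)+\sum_ja_j(z)b_j=0\text{ in }S'.\label{W2}
\end{align}
This set has the required form and contains $\Phi(V)$. We show that it has no other points.

Suppose $\Delta(c)=0$. There is exactly one $x\in V_\CC$ over $c$, and it is real. Equation \eqref{W1} gives $w=g(x)$. Since $\Vert c\Vert^2+\Vert g(x)\Vert^2=C$, we get $v=0$, so $(c,v,w)=\Phi(x)$.

Suppose $\Delta(c)\ne0$. Equation \eqref{W2} says that $1\mapsto1$, $b_j\mapsto v_j/\Delta(c)$ defines a linear form on $S'_c$. By Lemma~\ref{proj}(b), the complex solutions of \eqref{W1} and \eqref{W2} over $c$ form the empty set, a single point $\Phi(x)$, or a line. Such a line is defined over $\R$, so the equation of the sphere has degree exactly two on it. That equation vanishes at the two distinct points $\Phi(x)$ with $z(x)=c$. If instead $S'_c\cong\CC[\varepsilon]/(\varepsilon^2)$, it has a double root at the only such point. It has no other roots. Hence $(c,v,w)=\Phi(x)$ for some $x\in V_\CC$. As $\Phi(\bar x)=\Phi(x)$ and $\Phi$ separates the fibre, $x$ is real.

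Thus $\Phi:V\to W$ is a continuous bijection, and by compactness a homeomorphism. It is injective on each of the complex varieties $z^{-1}(N)$ and $\{x\in V_\CC:\Delta(z(x))\neq0\}$, and their union contains $V$. An injective morphism of complex varieties is birational on each irreducible component. Induction on the dimension shows that $\Phi^{-1}$ is piecewise rational, and taking real parts makes the formulas real.

In the nonsingular case $\Delta=1$ and the coordinates of $\Phi$ generate $S$. So $\Phi^{-1}$ is polynomial.
\end{proof}

We turn to the obstruction. A \emph{rational arc} is the image of an open interval under a non-constant regular map. Segments and short arcs of conics are examples. The next lemma removes one direction from the space of risks. The halving argument in its proof is the one used for higher rank numerical ranges \citep{CKZ}.

\begin{lemma}\label{dir}
Suppose that $p\ge2^k(k+2)$ and that $\B$ is non-empty and contains no rational arc. Then there is $e\in\R^k\setminus\{0\}$ with the following properties, where $[r]$ denotes the class of $r$ in $\R^k/\R e$.
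\begin{itemize}
\item[(a)] $R(\beta)+\tau e\notin\Gamma$ for all $\beta\in\R^p$ and $\tau>0$.
\item[(b)] Let $\mu$ be a finitely supported probability measure on $\B$ with mean $x_\mu$, and put $P(\mu)=\int q(x-x_\mu)\,d\mu(x)$. If $\mu$ is not a point mass, then $[P(\mu)]\ne0$.
\item[(c)] $[q(y-x)]\ne s[R(y)-R(x)]$ for distinct $x,y\in\B$ and $0\le s\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\sum_uq_u(v)=0$, then $R$ is constant along lines parallel to $v$. As $\B$ contains no line, $|v|^2=\sum_uq_u(v)$ is a Euclidean norm.

On a Euclidean space of dimension $2n$, any quadratic form is a multiple of $|v|^2$ on some subspace of dimension $n$. Indeed, order its eigenvalues $\lambda_1\le\dots\le\lambda_{2n}$. For $j\le n$, choose in the span of eigenvectors $j$ and $n+j$ a unit vector on which the form equals $\lambda_n$, and take the span of these vectors. Applying this to $q_1,\dots,q_k$ in turn gives a subspace $L$ of dimension $k+2$ on which $q(v)=|v|^2e$. The coordinates of $e$ sum to one.

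(a) The space $L\cap\ker dR(\beta)$ has dimension at least two, and $R(\beta+v)=R(\beta)+|v|^2e$ on it. If $R(\beta)+\tau e\in\Gamma$, then $\B$ contains a circle.

(b) Suppose $P(\mu)=\tau e$. Summing coordinates gives $\tau>0$. But $R(x_\mu)+P(\mu)=\int R\,d\mu\in\Gamma$, which contradicts (a).

(c) The case $s=0$ follows from (b). Suppose $s>0$ and $q(y-x)=s(R(y)-R(x))+\tau e$. Then, for all real $t$,
$$R(x+t(y-x))+t(1-t)\tau e=R(x)+\big((1-s)t+st^2\big)(R(y)-R(x)).$$
The right hand side lies in $\Gamma$ for $0\le t\le1$ and for $t=-1/s$. By (a), taking $t=1/2$ excludes $\tau>0$, and taking $t=-1/s$ excludes $\tau<0$. If $\tau=0$, then $\B$ contains a segment.
\end{proof}

We next build a test for conics in $\B$. Indices $j$ are now taken modulo three. Let $\Pi=\{c\in\R^3:c_1+c_2+c_3=1\}$, let $v_1,v_2,v_3\in\Pi$ be the unit vectors, and let $\mathcal T$ be the open triangle that they span. For $\alpha\in\mathcal T$ put
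$$t_j=\sqrt{\frac{\alpha_{j+1}\alpha_{j+2}}{\alpha_j}},\qquad y_j=\alpha+t_j(v_{j+1}-v_{j+2}).$$
The product $\alpha_jt_j$ does not depend on $j$. So the measures $\sum_j\alpha_j\delta_{y_j}$ and $\sum_j\alpha_j\delta_{v_j}$ both have mean $\alpha$. They also both have covariance
$$\sum_j\alpha_{j+1}\alpha_{j+2}(v_{j+1}-v_{j+2})^{\otimes2}.$$
Hence the $y_j$ are not collinear, and every polynomial $F$ of degree at most two on $\Pi$ satisfies
\begin{align}\label{quad}
\sum_j\alpha_jF(y_j)=\sum_j\alpha_jF(v_j).
\end{align}

For vectors $r_j,P_j$ in a finite-dimensional real vector space, consider the map
\begin{align}\label{F}
F(c)=\sum_jc_jr_j-\sum_jc_{j+1}c_{j+2}P_j
\end{align}
and the equation
\begin{align}\label{test}
F(y_1)=F(y_2)=F(y_3).
\end{align}
We call the data $(r_j,P_j)$ \emph{admissible} if $P_j\ne s(r_{j+2}-r_{j+1})$ for all $j$ and all $s\in[0,1]$. Note that $c\mapsto R(\sum_jc_jx_j)$ has the form \eqref{F}, with $r_j=R(x_j)$ and $P_j=q(x_{j+1}-x_{j+2})$.

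\begin{lemma}\label{tri}
The following statements hold.
\begin{itemize}
\item[(a)] For a compact family of admissible data, all solutions $\alpha$ of \eqref{test} lie in one compact subset of $\mathcal T$.
\item[(b)] Under the hypotheses of Lemma~\ref{dir}, let $x_1,x_2,x_3\in\B$ be distinct. Then \eqref{test} has no solution for $F(c)=[R(\sum_jc_jx_j)]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose not, and take convergent data with solutions $\alpha$ converging to a boundary point. By \eqref{quad}, the values $F(y_j)=\sum_i\alpha_ir_i$ are bounded. If $t_j\to\infty$ along a subsequence, then $F(y_j)/t_j^2$ tends to the limit of $P_j$, which is non-zero. So we may assume that all $t_j$ converge.

Since $\alpha_j=t_{j+1}t_{j+2}$, one of them tends to zero, say $t_1$. Then $\alpha\to v_1$ and $t_2t_3\to1$, so $t_3\to t>0$. In the limit, the equation $F(y_3)=\sum_i\alpha_ir_i$ becomes
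$$(1+t)r_1-tr_2+t(1+t)P_3=r_1.$$
Thus $P_3=(r_2-r_1)/(1+t)$, which contradicts admissibility.

(b) Let $\alpha$ be a solution and put $G(c)=R(\sum_jc_jx_j)$. By \eqref{quad},
$$G(y_j)=\sum_i\alpha_iR(x_i)+\tau_je,\qquad\sum_j\alpha_j\tau_j=0.$$
Lemma~\ref{dir}(a) gives $\tau_j\ge0$, so all $\tau_j$ vanish. Hence the coordinates of $G$ lie in the space $\mathcal F$ of real polynomials of degree at most two on $\Pi$ that satisfy \eqref{test}. This space has dimension four.

Coordinates $j$ and $j+1$ of $y_j$ are positive. So no $y_j$ is a vertex, and each line through two vertices contains at most one $y_j$. The six points $v_j,y_j$ are therefore distinct, and no four are collinear. At most one conic passes through them.

By \eqref{quad}, a member of $\mathcal F$ that vanishes at the $v_j$ vanishes at all six points. Thus evaluation at the $v_j$ maps $\mathcal F$ onto $\R^3$, and its kernel is spanned by one polynomial $F_0$. Choose $F_1,F_2,F_3\in\mathcal F$ with $F_i(v_j)=\delta_{ij}$. On the conic $F_0=0$ we have
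$$G=\sum_{i=1}^3F_i\,R(x_i),\qquad\sum_{i=1}^3F_i=1.$$
Moreover $F_i(y_j)=\alpha_i>0$. Since $\Gamma$ is convex, the affine map $c\mapsto\sum_jc_jx_j$ sends a neighbourhood of each $y_j$ in this conic into $\B$.

The conic contains three non-collinear real points, so it is smooth or a pair of real lines. As $\B$ contains no rational arc, the affine map is constant on every component through some $y_j$. Each component passes through some $y_j$. Hence the map takes at most two values on the conic. But it takes the three values $x_1,x_2,x_3$ there.
\end{proof}

Let $\Conf(X)$ be the space of ordered triples of distinct points of $X$. The group $\Z_3$ acts on it, and on $\mathcal T$, by $(x_j)_j\mapsto(x_{j+1})_j$. It acts on complex vector spaces through multiplication by $\omega=\exp(2\pi\ii/3)$. We write $H^*_{\Z_3}$ for Borel equivariant cohomology with coefficients in $\mathbb F_3$. For a point this ring is $\mathbb F_3[\ct]\otimes\Lambda(\cs)$, where $\cs$ has degree one and $\ct$, of degree two, is the Euler class of the representation $\CC$. We use the same letters for the pullbacks of these classes to any $\Z_3$-space.

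\begin{lemma}\label{obs}
Let $k\ge2$ and assume the hypotheses of Lemma~\ref{dir}. If $Z$ is a compact $\Z_3$-space with an equivariant map to $\Conf(\B)$, then $\ct^{k-2}=0$ in $H^*_{\Z_3}(Z)$.
\end{lemma}
\begin{proof}
We may assume that $Z$ is non-empty. Identify $\R^k/\R e$ with $\R^{k-1}$. A point of $Z$ gives a triple $(x_j)$ and the data
$$r_j=[R(x_j)],\qquad P_j=[q(x_{j+1}-x_{j+2})].$$
We deform these data in two steps. First multiply all $r_j$ by a factor that decreases from $1$ to $0$. Then fix a measure $\mu_0$ that is uniform on two distinct points of $\B$, and replace $P_j$ by
$$4\Big[P\Big(\frac{1-\lambda}2(\delta_{x_{j+1}}+\delta_{x_{j+2}})+\lambda\mu_0\Big)\Big],\qquad0\le\lambda\le1.$$
At $\lambda=0$ this is the original $P_j$. The deformation is equivariant, and the data stay admissible by Lemma~\ref{dir}(c) and (b). At the end $r_j=0$ and $P_j=P_*$, where $P_*$ is a fixed non-zero vector.

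For each set of data let
$$\Psi=\sum_j\omega^{-j}F(y_j)\in\CC^{k-1}.$$
This vector vanishes exactly when \eqref{test} holds. By Lemma~\ref{tri}(a), there is a closed triangle $\mathcal D\subset\mathcal T$, obtained by shrinking $\mathcal T$ about its centre, on whose boundary $\Psi$ never vanishes during the deformation. We have thus obtained an equivariant homotopy of maps of pairs
$$\Psi:(Z\times\mathcal D,\ Z\times\partial\mathcal D)\longrightarrow(\CC^{k-1},\ \CC^{k-1}\setminus\{0\}).$$

Pull back the equivariant Thom class of $\CC^{k-1}$. At the start $\Psi$ has no zeros, by Lemma~\ref{tri}(b), so the pullback is zero. At the end $\Psi=\psi(\alpha)P_*$, where $\psi:(\mathcal D,\partial\mathcal D)\to(\CC,\CC\setminus\{0\})$ is equivariant. The degree of $\psi$ is prime to three, since $\Z_3$ acts on both sides by non-trivial rotations. On the line $\CC P_*$, the Thom class of $\CC^{k-1}$ restricts to $\ct^{k-2}$ times the Thom class of the line. The pullback is therefore $(\deg\psi)\,\ct^{k-2}$ times the Thom class of $\mathcal D$. By the Thom isomorphism, $\ct^{k-2}=0$ on $Z$.
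\end{proof}

It remains to find spaces on which high powers of $\ct$ survive. Part (a) below is the cohomological form of the generalized van Kampen--Flores theorem \citep{Sarkaria,Volovikov}, and we prove it by the constraint method of \citet{Gromov} and \citet{BFZ}. Part (b) follows the characteristic class approach to multiple points of maps, as in \citet{Karasev}.

\begin{lemma}\label{index}
In each of the following cases there is a compact $\Z_3$-space $Z$, with an equivariant map to $\Conf(K)$, on which $\ct^h\ne0$.
\begin{itemize}
\item[(a)] $K$ is the $d$-skeleton of the simplex with $3d+5$ vertices, and $0\le h\le3d/2$.
\item[(b)] $K=\CC P^n$ with $n=3^a$, and $0\le h\le3n-2$.
\end{itemize}
\end{lemma}
\begin{proof}
In both parts we use the following property of cup products. If two classes vanish, respectively, on two invariant open sets that cover a space, then their product is zero.

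(a) Let $Z^+$ be the complex of triples of points that lie in three pairwise disjoint faces of the simplex. For a simplex of dimension $M$ this complex is $(M-3)$-connected \citep{BSS}. So $Z^+$ is $(3d+1)$-connected, and the equivariant cohomology of a point injects into that of $Z^+$ in degrees up to $3d+2$. In particular $\ct^{h+1}\ne0$ on $Z^+$.

Put $Z=Z^+\cap K^3$. Among three disjoint faces one has at most $d+1$ vertices, so each triple in $Z^+$ has a point in $K$. The equivariant function $\sum_j\omega^{-j}\operatorname{dist}(x_j,K)$ therefore vanishes exactly on $Z$. Hence $\ct=0$ on $Z^+\setminus Z$. If $\ct^h$ vanished on the subcomplex $Z$, it would vanish on an invariant neighbourhood of it. Then $\ct^{h+1}$ would vanish on $Z^+$.

(b) Let $Z^+$ be the unit sphere bundle of $TK\otimes_\R\CC$, and let $x$ generate $H^2(K;\mathbb F_3)$. Since $n$ is a power of three and $x^{n+1}=0$, the total Chern class of $TK\otimes_\R\CC$ is $(1-x^2)^{n+1}=1-x^2$. Its equivariant Euler class is $\ct^{2n}-x^2\ct^{2n-2}$, which is monic in $\ct$. The Gysin sequence gives
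$$H^*_{\Z_3}(Z^+)=\big(H^*(K;\mathbb F_3)[\ct]\otimes\Lambda(\cs)\big)\big/\big(\ct^{2n}-x^2\ct^{2n-2}\big).$$
In this ring $\cs\,\ct^{3n-2}=\cs\,x^{n-1}\ct^{2n-1}\ne0$.

To $\zeta\in Z^+$ assign the images of the three tangent vectors $\delta\operatorname{Re}(\omega^j\zeta)$ under the exponential map, for a fixed small $\delta>0$. These three points never all coincide. The set where two coincide is thus a union of three disjoint closed sets, which $\Z_3$ permutes cyclically. They have disjoint open neighbourhoods that are permuted in the same way, and $\cs=0$ on the union $O$ of these. Choose a compact invariant set $Z$ that avoids the three closed sets and whose interior, together with $O$, covers $Z^+$. Then $Z$ maps equivariantly to $\Conf(K)$, and $\ct^{3n-2}\ne0$ on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose $k\ge\lfloor3d/2\rfloor+3$. Then $h=k-2$ satisfies $2h>3d$. Lemmas~\ref{model} and \ref{gadget}, together with \eqref{ell}, give all the assertions about the balanced criterion.

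Now fix any criterion with $k\le\lfloor3d/2\rfloor+2$. If $k=1$, we repeat the environment and give the copy zero weight, so we may assume $k\ge2$. By the bound of \citet{Milnor}, a subset of $\R^p$ defined by $m$ non-strict quadratic inequalities has at most $(2m+1)^p$ connected components. Put $M=(2m+1)^{2^k(k+2)}$.

Consider the vectors in $\R^{3d+5}$ of norm $1/2$ that have at most $d+1$ non-zero coordinates. They form a compact algebraic set of dimension $d$. Its non-negative part is homeomorphic to the complex $K$ in Lemma~\ref{index}(a). Add $M$ isolated points inside the open cube $(-1,1)^{3d+5}$, and call the result $V_0$. Define
\begin{align}\label{fermat}
V=\{(x,y):x\in V_0,\ x_l^3+y_l^3=1\text{ for all }l\}.
\end{align}
Real cube roots are unique, so $V$ is a compact algebraic set of dimension $d$ that is homeomorphic to $V_0$. The Fermat cubic has genus one and admits no non-constant rational parametrization. Hence $V$ contains no rational arc.

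Suppose that $\B$ is equivalent to $V$. A rational arc in $\B$ would have a subarc on which the equivalence is regular. Its image would be a rational arc in $V$. So $\B$ contains none. Also $\B$ has more than $M$ components, so $p>2^k(k+2)$. Since $\B$ contains a copy of $K$ and $k-2\le3d/2$, Lemmas~\ref{obs} and \ref{index}(a) contradict each other. The criterion does not realize $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Let $n=3^a$ and fix a criterion with $k\le3n$. As before we may assume $k\ge2$, and we define $M$ in the same way. By the Nash--Tognoli theorem there is a nonsingular algebraic set $V_0$ diffeomorphic to $M+1$ disjoint copies of $\CC P^n$. Rescale it so that all its coordinates lie in $(-1,1)$, and define $V$ by \eqref{fermat}. All $y_l$ are non-zero on $V$, so $V$ is nonsingular of dimension $d=2n$.

If $\B$ were equivalent to $V$, the hypotheses of Lemma~\ref{obs} would hold as in the previous proof. Since $k-2\le3n-2$, this contradicts Lemma~\ref{index}(b).
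\end{proof}

\end{document}
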